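# Balanced Truncation and Hankel-Norm Approximation Converge for Delay Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the reduction of linear systems whose Hankel singular numbers are not summable. Partington asked whether balanced truncations and optimal Hankel-norm approximants converge for every stable delay system $e^{-sT}R(s)$. We prove that both do. If $R$ has relative degree $r$, the $H^\infty$ error with $n$ states is $O(n^{-r}\log^2 n)$ for the first method and of exact order $n^{-r}$ for the second. We also determine the order of the $L^1$ error of the Hankel-norm approximants, and of the best possible $L^1$ error. The result on balanced truncation follows from a general bound for scalar systems, in which the usual sum of discarded singular numbers is replaced by the first of them, multiplied by logarithmic factors and a clustering term.

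## 1 Introduction

Balanced truncation and optimal Hankel-norm approximation are the two standard ways to reduce a linear system with a guaranteed error. In both cases the guarantee is a multiple of the sum of the discarded Hankel singular numbers (Enns, 1984; Glover, 1984; Glover et al., 1988). It is therefore void unless the Hankel operator is nuclear. Nuclearity already fails for $e^{-s}/(s+1)$, a first-order lag with a delay, whose singular numbers decay like $1/n$.

This led Partington (2004) to ask, in Problem 1.6 of *Unsolved Problems in Mathematical Systems and Control Theory*, whether the two methods converge for all stable delay systems. He also asked for the best rate of approximation of the impulse response in $L^1$. For relative degree one, that rate was known to lie between $1/n$ and $(\log n)/n$.

Our starting point comes from language modelling. Lacroce, Panangaden and Rabusseau (2021) handle a Hankel operator of infinite rank without any summability of its singular numbers. They replace it by a finite triangular Hankel matrix, add Hankel noise to separate the singular numbers, and pass to the limit using a spectral gap at the cut. We apply these three steps to balanced truncation. The missing ingredient is an error bound that does not grow with the size of the finite matrix. We obtain it from a $2\times2$ rational function whose poles are the reciprocals of the separated singular numbers.

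**Contributions.** Let $\sigma_n$ be the first discarded singular number, which is a lower bound on the error of any model with $n$ states.

- We bound the error of balanced truncation without assuming nuclearity (Theorem 3.4). For every $n$, an explicit truncation with at most $n$ states has error $O(\sigma_n\log^2(2K/\sigma_n))$, where $K$ measures the size of the impulse response (Corollary 3.5).
- We answer Partington's question affirmatively for both methods (Theorems 4.2 and 4.4).
- We show that, for delay systems, the Hankel-norm approximants have $L^1$ error of exact order $n^{-r}\log n$, while the best possible order is $n^{-r}$ (Theorems 4.4 and 4.5).

## 2 Background

### 2.1 Notation

Vectors and matrices are in bold, and indices start from zero. The spectral norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the pairing of $L^2(0,\infty)$. We write $\Pi=\{\operatorname{Re}s>0\}$, and $H^2_+$, $H^2_-$ for the Hardy spaces of the right and left half-planes. We set $\tilde F(s)=F(-s)$. For functions with real coefficients, $\tilde F=\bar F$ on the imaginary axis. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. Constants are absolute in Section 3 and depend on the system in Section 4.

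### 2.2 Hankel Operators and Linear Systems

A *system* is a real impulse response $g\in L^1(0,\infty)$. Its transfer function $G$ is the Laplace transform of $g$, and $\|G\|_\infty=\sup_\Pi|G|$. The *Hankel operator*
$$(\Gamma v)(t)=\int_0^\infty g(t+y)v(y)\,dy$$
is compact and self-adjoint on $L^2(0,\infty)$. We denote its nonzero eigenvalues by $\lambda_j$, with real orthonormal eigenfunctions $v_j$. They are ordered so that the *singular numbers* $\sigma_j=|\lambda_j|$ are nonincreasing.

The operator has rank $n$ exactly when $G$ is rational of degree $n$, and we then say that the system has $n$ states. If $g_*$ has at most $n$ states, then
$$\sigma_n\le\|\Gamma-\Gamma_*\|\le\|G-G_*\|_\infty\le\|g-g_*\|_1. \tag{1}$$

### 2.3 Balanced Truncation

We call $n$ *admissible* if $n=0$ or $\sigma_{n-1}>\sigma_n$. The eigenfunctions belong to $X=W^{1,1}(0,\infty)$, as we recall in the proof of Lemma 3.1.

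**Definition 2.1** (Glover et al., 1988). For admissible $n$ and $i,j<n$, let
$$\mathbf A_n(i,j)=\langle v_j',v_i\rangle,\qquad \mathbf b_n(i)=\langle g,v_i\rangle,\qquad \mathbf c_n(i)=v_i(0).$$
The **balanced truncation** of order $n$ is $G_n^B(s)=\mathbf c_n^\top(s-\mathbf A_n)^{-1}\mathbf b_n$, with $G^B_0=0$.

This is the output-normal form, which a diagonal change of basis turns into the balanced form. Integration by parts gives
$$\mathbf A_n+\mathbf A_n^\top=-\mathbf c_n\mathbf c_n^\top, \tag{2}$$
so $G_n^B$ is holomorphic in $\Pi$.

### 2.4 AAK Theory

A bounded function $\Phi$ on the imaginary axis is a *symbol* of a Hankel operator if, after Laplace transformation, the operator sends $V$ to the projection of $\Phi\tilde V$ on $H^2_+$. For instance, $G$ is a symbol of $\Gamma$.

**Theorem 2.2** (Adamyan, Arov and Krein, 1971; see Peller, 2003, Chapter 4). *Let $\sigma_n>0$. There is a unique Hankel operator $\Gamma_n^H$ of rank at most $n$ with $\|\Gamma-\Gamma_n^H\|=\sigma_n$. If $\Gamma v=\lambda v$ with $v\neq0$ real and $|\lambda|=\sigma_n$, and $V$ is the Laplace transform of $v$, then $\lambda V/\tilde V$ is a symbol of $\Gamma-\Gamma_n^H$.*

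We write $g_n^H$ and $G_n^H$ for the impulse response and the strictly proper transfer function of $\Gamma_n^H$.

## 3 Balanced Truncation without Nuclearity

### 3.1 Problem Formulation

Following Partington, a *stable delay system* has transfer function $G(s)=e^{-sT}R(s)$. Here $T>0$, and $R\ne0$ is real, rational and strictly proper, with all poles in $\operatorname{Re}s<0$. The problem is to decide whether $\|G-G_n^B\|_\infty$ and $\|G-G^H_n\|_\infty$ always tend to zero. In this section we treat balanced truncation for a much larger class of systems.

### 3.2 Assumptions

We assume only that
$$K=2\big(\|g\|_2\,\|\sqrt t\,g\|_1\big)^{1/2}<\infty.$$
Every stable delay system satisfies this condition.

Split $g$ at a time $L$. The tail has $L^1$ norm at most $\|\sqrt t\,g\|_1/\sqrt L$. For the initial part, both the $L^1$ norm and the Hilbert–Schmidt norm of the Hankel operator are at most $\sqrt L\|g\|_2$. Optimizing over $L$ gives
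$$\|g\|_1\le K,\qquad \sigma_n\le K(n+1)^{-1/4}. \tag{3}$$

### 3.3 Truncation and Perturbation

Let $\ell_j$ be the orthonormal Laguerre functions, with Laplace transforms $\sqrt2(s-1)^j/(s+1)^{j+1}$, and let $\mathcal L_N=\operatorname{span}(\ell_0,\dots,\ell_{N-1})$. Since $\ell_i*\ell_j=(\ell_{i+j}-\ell_{i+j+1})/\sqrt2$, the matrix of $\Gamma$ in this basis is Hankel. The functions $g\in\mathcal L_N$ correspond bijectively to the Hankel matrices that vanish for $i+j\ge N$. These are the triangular matrices used by Lacroce et al. (2021). We call $g\in\mathcal L_N$ *generic* if it has $N$ distinct nonzero singular numbers.

**Lemma 3.1.** *There are generic systems $g^i$ converging to $g$ in $L^2\cap L^1((1+\sqrt t)dt)$. Their singular numbers and their constants $K$ converge to those of $g$. If $n$ is admissible for $g$, their balanced truncations of order $n$ converge to $G_n^B$ pointwise in $\Pi$.*

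*Proof.* The union of the $\mathcal L_N$ is dense. Indeed, a functional that annihilates it is a function whose Laplace transform vanishes to infinite order at $s=1$.

Within $\mathcal L_N$, non-generic systems are zeros of a polynomial, namely the determinant times the discriminant of the squared $N\times N$ Hankel matrix. This polynomial is not identically zero. With ones on the anti-diagonals $i+j=N-2,N-1$ and zeros elsewhere, the square is an invertible irreducible tridiagonal matrix, so its spectrum is simple. Hence almost every small perturbation in $\mathcal L_N$ is generic. The convergence of $K$ is immediate, and that of the singular numbers follows from $\|\Gamma^i-\Gamma\|\le\|g^i-g\|_1$.

The identity $(\Gamma v)'=-v(0)g-\Gamma v'$ shows that $\Gamma$ has norm at most $2\|g\|_1$ on $X\subset L^2$. So $\Gamma^i\to\Gamma$ on $X$, and $\Gamma$ is compact there. Its nonzero spectrum on $X$ therefore consists of $L^2$ eigenvalues.

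Since $n$ is admissible, a fixed contour separates $\lambda_0,\dots,\lambda_{n-1}$ from the rest of the spectrum. The corresponding Riesz projections $P^i$ converge to $P$ in the operator norms of both $L^2$ and $X$. As $X$ is dense in $L^2$, the finite-dimensional range of $P$ lies in $X$. Thus $P^iv_j\to v_j$ in $X$. After orthonormalizing these vectors, all the entries in Definition 2.1 converge. The transfer function does not depend on the choice of orthonormal basis, so it converges too. ∎

### 3.4 Encoding the Error in a Matrix Function

In this subsection $g\in\mathcal L_N$ is generic and $n<N$. The space $\mathcal L_N$ contains $g$ and is invariant under differentiation, so $G_N^B=G$.

Put $c_j=v_j(0)$. Then $\langle g,v_j\rangle=(\Gamma v_j)(0)=\lambda_jc_j$. Moreover,
$$\mathbf A_N(i,j)\lambda_j=\iint g'(t+y)v_i(t)v_j(y)\,dt\,dy$$
is symmetric in $i$ and $j$. Together with (2), this gives the canonical form of Ober (1987):
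$$\mathbf A_N(i,j)=-\frac{\lambda_i\,c_ic_j}{\lambda_i+\lambda_j}. \tag{4}$$
The denominators are nonzero because $g$ is generic.

Fix $s\ne0$ on the imaginary axis, outside the spectra of $\mathbf A_n$ and $\mathbf A_N$. For $k\in\{n,N\}$ let $\mathbf x_k=(s-\mathbf A_k)^{-1}\mathbf b_k$. We introduce a second complex variable $\tau$ and set
$$\psi_k(\tau)=1+\tau\sum_{j<k}\frac{c_j\mathbf x_k(j)}{1-\tau\lambda_j},\qquad \psi_k^\#(\tau)=\overline{\psi_k(\bar\tau)},$$
$$\mathbf Y_k(\tau)=\frac1{\sqrt2}\begin{pmatrix}\psi_k(\tau)&-\psi_k(-\tau)\\ \psi_k^\#(\tau)&\psi_k^\#(-\tau)\end{pmatrix},\qquad \mathbf Z=\mathbf Y_N\mathbf Y_n^{-1}.$$

**Lemma 3.2.** *The rational functions $\mathbf Y_n$, $\mathbf Y_N$ and $\mathbf Z$ have determinant one and are unitary on the imaginary axis. Moreover:*

1. *The poles of $\mathbf Y_n$ in $\Pi$ are simple and lie among the points $1/\sigma_j$ with $j<n$. Those of $\mathbf Z$ are simple and lie among the points $1/\sigma_j$ with $n\le j<N$.*
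2. *$\displaystyle\lim_{x\downarrow0}x^{-1}\log\|\mathbf Z(x)\|=|G(s)-G_n^B(s)|$.*
3. *$\big|\log\|\mathbf Z\|-\log\|\mathbf Y_n\|\big|\le\log\|\mathbf Y_N\|$.*
4. *$\|\mathbf Y_N(\tau)\|\le C\big(1+K|\tau|+K^2|\tau|^3/|\operatorname{Im}\tau|\big)$.*

*Proof.* By (4), row $j$ of the equation $(s-\mathbf A_k)\mathbf x_k=\mathbf b_k$ reads
$$s\,\mathbf x_k(j)=\lambda_jc_j\,\psi_k(-1/\lambda_j).$$
The residue of $\psi_k$ at $1/\lambda_j$ is $-c_j\mathbf x_k(j)/\lambda_j^2$. It therefore equals $-\kappa_j\psi_k(-1/\lambda_j)$, where $\kappa_j=c_j^2/(s\lambda_j)$. Since $\kappa_j$ is imaginary, the residue of $\psi_k^\#$ is $\kappa_j\psi_k^\#(-1/\lambda_j)$.

At $1/\lambda_j$ the second column of $\mathbf Y_k$ is thus regular, and the residue of the first column is $\kappa_j$ times the second. Hence, for $j<k$,
$$\mathbf Y_k(\tau)\begin{pmatrix}1&0\\-\kappa_j/(\tau-1/\lambda_j)&1\end{pmatrix}\quad\text{is holomorphic at }1/\lambda_j. \tag{5}$$
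The point $-1/\lambda_j$ is covered by the symmetry
$$\mathbf Y_k(-\tau)=\begin{pmatrix}-1&0\\0&1\end{pmatrix}\mathbf Y_k(\tau)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
So $\det\mathbf Y_k$ has no poles. It is bounded at infinity and equals one at the origin, hence it is identically one. For imaginary $\tau$ the matrix $\mathbf Y_k$ has the form $\left(\begin{smallmatrix}a&-b\\ \bar b&\bar a\end{smallmatrix}\right)$, and is therefore unitary.

The triangular factor in (5) does not depend on $k$. For $j<n$ it cancels in $\mathbf Y_N\mathbf Y_n^{-1}$, which proves the first item.

Since $\psi_k(\tau)=1+\tau G_k^B(s)+O(\tau^2)$, we have
$$\mathbf Z(\tau)=\mathbf 1+\tau\begin{pmatrix}0&E\\ \bar E&0\end{pmatrix}+O(\tau^2),\qquad E=G(s)-G_n^B(s).$$
This proves the second item. The third holds because a $2\times2$ matrix of determinant one has the same norm as its inverse.

For the last item, let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_j)$ and write
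$$\psi_N(\tau)=1+\tau G(s)+\tau^2\,\mathbf b_N^\top(\mathbf 1-\tau\boldsymbol\Lambda)^{-1}\mathbf x_N.$$
The inverse has norm at most $|\tau|/|\operatorname{Im}\tau|$, and $\|\mathbf b_N\|=\|g\|_2$. The vector $\mathbf x_N$ represents the function $t\mapsto\int_t^\infty e^{-s(y-t)}g(y)\,dy$. Minkowski's inequality gives $\|\mathbf x_N\|\le\|\sqrt t\,g\|_1$, and $|G(s)|\le K$ by (3). ∎

### 3.5 The Error Bound

The poles of $\mathbf Y_n$ and of $\mathbf Z$ lie on opposite sides of the cut $1/\sigma_n$. Yet the logarithms of their norms are close, by an amount independent of $N$. We exploit this with a test function that separates the two sets of poles. It is constructed in Appendix B.

**Lemma 3.3.** *Let $h(\tau)=2\operatorname{Re}(1/\tau)$ and $0<\gamma\le1$. There is a smooth function $\varphi$ on $\overline\Pi$, vanishing near $0$, such that $0\le\varphi\le h$, $\varphi=0$ on $[0,1/(1+\gamma)]$, and $\varphi=h$ on $[1,\infty)$. Its Laplacian is supported in $|\tau|\le3$ and satisfies $|\Delta\varphi|\le C/(\gamma^2+|\tau-1|^2)$.*

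**Theorem 3.4.** *Let $K<\infty$, let $n$ be admissible with $\sigma_n>0$, and let $0<\gamma\le1$. Set*
$$m_n(\gamma)=\#\{j<n:\sigma_j\le(1+\gamma)\sigma_n\}.$$
*Then, for an absolute constant $C$,*
$$\|G-G_n^B\|_\infty\le\sigma_n\left(4\,m_n(\gamma)+C\log\frac2\gamma\,\log\frac{2K}{\gamma\sigma_n}\right). \tag{6}$$

*Proof.* Along the sequence of Lemma 3.1, the counts $m_n(\gamma)$ are eventually no larger than that of $g$. It is therefore enough to treat generic $g$. Dividing $g$ by $\sigma_n$, we may assume $\sigma_n=1$, so that $K\ge1$. Fix $s$ as in Section 3.4.

Let $\mathfrak g(\tau,\zeta)=\log|(\tau+\bar\zeta)/(\tau-\zeta)|$ be the Green function of $\Pi$. Let $\mathbf M$ be either $\mathbf Y_n$ or $\mathbf Z$. Denote its possible poles in $\Pi$ by $\mu_j=1/\sigma_j$, and put $B=\prod_j(\tau-\mu_j)/(\tau+\mu_j)$.

The function $\log\|B\mathbf M\|$ is subharmonic in $\Pi$. It tends to zero at every boundary point, including infinity. By the Riesz decomposition theorem there is a positive measure $\nu_{\mathbf M}$ such that
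$$\log\|\mathbf M(\tau)\|=\sum_j\mathfrak g(\tau,\mu_j)-\int\mathfrak g(\tau,\zeta)\,d\nu_{\mathbf M}(\zeta). \tag{7}$$
The function $\varphi$ also vanishes on the boundary and at infinity. Hence $\varphi(\zeta)=-\frac1{2\pi}\int_\Pi\mathfrak g(\tau,\zeta)\Delta\varphi(\tau)\,dA(\tau)$, where $dA$ is area measure. Integrating (7) against $\Delta\varphi$ gives
$$-\frac1{2\pi}\int_\Pi\log\|\mathbf M\|\,\Delta\varphi\,dA=\sum_j\varphi(\mu_j)-\int\varphi\,d\nu_{\mathbf M}. \tag{8}$$
Fubini's theorem applies because $\|\mathbf M\|\ge1$, so the integral in (7) is dominated by the finite sum.

As $x\downarrow0$ we have $\mathfrak g(x,\zeta)/x\to h(\zeta)$. Item 2 of Lemma 3.2, Equation (7) and Fatou's lemma yield
$$|G(s)-G_n^B(s)|\le\sum_{j\ge n}h(\mu_j)-\int h\,d\nu_{\mathbf Z}\le\sum_{j\ge n}\varphi(\mu_j)-\int\varphi\,d\nu_{\mathbf Z}.$$
The second step uses $\mu_j\ge1$ for $j\ge n$. We now apply (8) to $\mathbf Z$, replace $\mathbf Z$ by $\mathbf Y_n$ using item 3, and apply (8) to $\mathbf Y_n$. This gives
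$$|G(s)-G_n^B(s)|\le\sum_{j<n}\varphi(\mu_j)+\frac1{2\pi}\int_\Pi\log\|\mathbf Y_N\|\,|\Delta\varphi|\,dA.$$

A term of the sum vanishes unless $\sigma_j<1+\gamma$, and in that case it is at most $2\sigma_j\le4$. For the integral, item 4 gives $\|\mathbf Y_N\|\le CK^2/|\operatorname{Im}\tau|$ on $|\tau|\le3$. In polar coordinates around $\tau=1$, the integral is at most
$$C\int_0^4\!\!\int_0^{2\pi}\log\frac{CK^2}{y|\sin\vartheta|}\;\frac{y\,d\vartheta\,dy}{\gamma^2+y^2}\le C\log\frac2\gamma\,\log\frac{2K}\gamma.$$

The bound holds at all but finitely many points of the imaginary axis. Since $G-G_n^B$ is rational and has no poles in $\Pi$, it holds throughout $\Pi$. ∎

The term $m_n(\gamma)$ cannot be removed (Appendix A). It can be avoided by moving the cut to a nearby gap.

**Corollary 3.5.** *Let $K<\infty$, $n\ge1$ and $\sigma_n>0$. Let $k\le n$ be the largest index with $\sigma_{k-1}>(1+1/n)\sigma_k$, or $k=0$ if there is none. Then*
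$$\|G-G_k^B\|_\infty\le C\sigma_n\log^2(2K/\sigma_n).$$

*Proof.* We have $\sigma_n\le\sigma_k\le e\sigma_n$ and $m_k(1/n)=0$. Apply (6) with $\gamma=1/n$, and use $n\le(K/\sigma_n)^4$ from (3). ∎

By (1), this truncation is within a squared logarithm of the best model with $n$ states.

## 4 Error and Convergence for Delay Systems

We return to Partington's problem. Replacing $g$ by $Tg(T\,\cdot)$ preserves the singular numbers and all the errors, so we take $T=1$. Write $R=p/q$ with $p,q$ real and coprime, $\deg q=d$ and $\deg p=d-r$. Then $|R(i\omega)|=a|\omega|^{-r}(1+O(\omega^{-2}))$ for some $a>0$.

Fix $\omega_0$ so large that, for $\omega\ge\omega_0$,
$$|R(i\omega)|\asymp\omega^{-r},\qquad -\tfrac{d}{d\omega}\log|R(i\omega)|\asymp1/\omega,\qquad |R'(i\omega)/R(i\omega)|\le C/\omega. \tag{9}$$
For large $n$, let $\Omega>\omega_0$ be the solution of $|R(i\Omega)|=\sigma_n$.

### 4.1 Balanced Truncation

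The asymptotics of the singular numbers are due to Glover et al. (1990). We include a proof of the form we need.

**Lemma 4.1.** *We have $(a/\sigma_n)^{1/r}=\pi n+O(1)$. In particular, $\sigma_n\asymp n^{-r}$ and $\Omega\asymp n$.*

*Proof.* Let $\varrho$ be the impulse response of $R$, continued analytically to $\mathbb R$. It solves $q(d/dt)\varrho=0$, and any solution of this equation gives a Hankel kernel of rank at most $d$.

Decompose $L^2(0,\infty)=L^2(0,1)\oplus L^2(1,\infty)$. The three blocks of $\Gamma$ that involve the second summand have kernel $\varrho(t+y-1)$, so each has rank at most $d$. Adding the finite-rank kernel $\sum_{m\ge1}\varrho(t+y-1+m)$ to the remaining block turns it into a reflection composed with a periodic convolution. The singular numbers of that operator are $|R(2\pi ik)|$, $k\in\mathbb Z$.

A finite-rank perturbation changes a counting function by at most its rank. Hence, as $x\downarrow0$,
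$$\#\{j:\sigma_j>x\}=\#\{k:|R(2\pi ik)|>x\}+O(1)=\pi^{-1}(a/x)^{1/r}+O(1).\qquad∎$$

**Theorem 4.2.** *For every stable delay system of relative degree $r$, and all admissible $n\ge2$,*
$$\|G-G_n^B\|_\infty\le Cn^{-r}\log^2n.$$

*Proof.* Lemma 4.1 gives $m_n(1/n)=O(1)$. Apply Theorem 3.4 with $\gamma=1/n$. ∎

Remark 2 below shows that all large $n$ are admissible.

**Remark 1.** Convergence along the admissible $n$ holds for any system with $K<\infty$ for which $n\sigma_n$ has a finite positive limit. In that case $m_n(1/n)=o(n)$, so the right side of (6) tends to zero.

### 4.2 The Schmidt Vectors

Let $v$, $V$ and $\lambda=\pm\sigma_n$ be as in Theorem 2.2. The reduction of $V$ to a polynomial of bounded degree goes back to Foias et al. (1986) and Zhou and Khargonekar (1987). We also need to locate the roots of this polynomial.

**Lemma 4.3.** *The function $qV$ is entire. There is a real polynomial $w\ne0$ of degree less than $d$, depending linearly on $v$, such that*
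$$F:=\lambda wq^2+e^{-s}p\,\tilde q\,\tilde w=(p\tilde p-\lambda^2q\tilde q)\,qV. \tag{10}$$
*As $n\to\infty$, for any choice of eigenfunctions, $d-r$ roots of $w$ tend to the roots of $p$. There are $r-1$ further roots. Divided by $\Omega$, they tend to the solutions of $(-\zeta^2)^r=1$ with $\operatorname{Re}\zeta>0$.*

*Proof.* For $t>1$, the function $v=\Gamma v/\lambda$ satisfies $q(d/dt)v=0$. So $qV$ is the transform of a compactly supported distribution, and is entire.

The eigenvalue equation says that $W=G\tilde V-\lambda V$ belongs to $H^2_-$. On the imaginary axis,
$$\lambda W+G\tilde W=(R\tilde R-\lambda^2)V. \tag{11}$$
Multiplying by the finite Blaschke product $\tilde q/q$ shows that $(\tilde q/q)W\in H_+^2$. This function therefore lies in
$$H^2_+\cap(\tilde q/q)H^2_-=\{w/q:\deg w<d\}.$$
Thus $W=w/\tilde q$, and (11) becomes (10). Since $V\ne0$, we have $w\ne0$.

To find the bounded roots, normalize the coefficient vector of $w$ and let $w_\infty\neq0$ be any subsequential limit. Letting $\lambda\to0$ in (10) shows that $p\tilde p$ divides $p\tilde q\tilde w_\infty$. Hence $p$ divides $w_\infty$, and Hurwitz's theorem gives $d-r$ roots of $w$.

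For the large roots, note that $R(\Omega z)R(-\Omega z)/\lambda^2\to(-z^2)^{-r}$ locally uniformly for $z\ne0$. For each of the $r-1$ points $\zeta$ in the statement, $p\tilde p-\lambda^2q\tilde q$ therefore has a zero $s_0=\Omega(\zeta+o(1))$. The equation $F(s_0)=0$ gives $|w(s_0)|\le Ce^{-c\Omega}|w(-s_0)|$. So every limit of the normalized polynomials $w(\Omega\,\cdot)$ vanishes at $\zeta$, and Hurwitz's theorem applies again. We have found $d-1$ roots, so there are no others. ∎

By Theorem 2.2, the error has symbol $\lambda u$ with $u=V/\tilde V$. Equation (10) gives, on the imaginary axis,
$$u=\frac{F\,\bar q}{\bar F\,q}=\beta\,\frac{1+\rho}{1+\bar\rho},\qquad\text{where}\quad\beta=\frac{wq}{\tilde w\tilde q},\quad\rho=\frac{G}{\lambda\beta}. \tag{12}$$
There $|\beta|=1$ and $|\rho|=|R|/\sigma_n$. For large $n$ we have $w(\pm i\Omega)\ne0$ and $F(\pm i\Omega)=0$, so $\rho(\pm i\Omega)=-1$.

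**Remark 2.** For large $n$ the singular number $\sigma_n$ is simple. If $\lambda$ had two independent eigenfunctions, a combination of them would have $\deg w<d-1$, contrary to Lemma 4.3. The same lemma shows that $\beta(i\Omega)$ has a limit independent of the sign of $\lambda$. The equation $\lambda\beta(i\Omega)=-G(i\Omega)$ therefore cannot hold for both signs.

### 4.3 Hankel-Norm Approximation

We regard the functions in (12) as functions of $\omega$, where $s=i\omega$. Let $\mathcal A$ be the Banach algebra of Fourier transforms $f(\omega)=\int e^{-i\omega t}d\mu(t)$ of finite measures, normed by total variation. Let $P_+$ be the contraction of $\mathcal A$ that restricts $\mu$ to $(0,\infty)$. We use three elementary facts, justified in Appendix B.

- **(A1)** The norm is invariant under translation, dilation, conjugation and multiplication by $e^{ib\omega}$ with $b$ real. If $Q$ is a nonzero polynomial, then $\|Q/\bar Q\|_{\mathcal A}\le3^{\deg Q}$.
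- **(A2)** If $f,f'\in L^2$, then $\|f\|_{\mathcal A}\le C(\|f\|_2\|f'\|_2)^{1/2}$. The measure of $f$ has total variation at most $C\|f'\|_2$ outside $(-\frac12,\frac12)$.
- **(A3)** Let $\chi\in C_c^\infty(\mathbb R)$, and let $f_i$ be holomorphic on a disc containing its support. If $f_i\to f\not\equiv0$ locally uniformly, then $\|\chi f_i/\bar f_i\|_{\mathcal A}=O(1)$.

**Theorem 4.4.** *For every stable delay system of relative degree $r$, as $n\to\infty$,*
$$\|G-G_n^H\|_\infty\asymp n^{-r},\qquad\|g-g_n^H\|_1\asymp n^{-r}\log n.$$

*Proof.* We show that $u\in\mathcal A$ and that
$$\sup|P_+u|\le C,\qquad\|P_+u\|_{\mathcal A}\asymp\log\Omega. \tag{13}$$
A Hankel operator determines its kernel on $(0,\infty)$, so $G-G_n^H=\lambda P_+u$. The theorem then follows from (1) and Lemma 4.1.

Let $\theta$ be smooth and even, with $0\le\theta\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\theta_b(\omega)=\theta(\omega/b)$. For a constant $M\ge4$ chosen below, and for large $n$, we have $1=\chi_1+\chi_2+\chi_3+\chi_4+\chi$, where
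$$\chi_1=\theta_{2\omega_0},\qquad\chi_2=\theta_{\Omega/M}-\theta_{2\omega_0},\qquad\chi_3=1-\theta_{M\Omega},$$
$$\chi_4=\theta(\cdot-\Omega)+\theta(\cdot+\Omega),\qquad\chi=(\theta_{M\Omega}-\theta_{\Omega/M})(1-\chi_4).$$
By (A1), these five functions are bounded in $\mathcal A$. So are $\beta$, $1/\beta$ and $\rho/\bar\rho$.

*The local pieces.* After normalizing $w$, every subsequence of the functions $F$ has a further subsequence converging locally uniformly to a nonzero entire function. So (A3) and the first form of $u$ in (12) bound $\chi_1u$ in $\mathcal A$. By Lemma 4.3, $1+\rho(\pm i\Omega+iy)\to1-e^{-iy}$ locally uniformly in $y\in\mathbb C$. So (A3) and the second form of $u$ bound $\chi_4u$.

*The pieces far from $\pm\Omega$.* Set
$$\xi_2=(\theta_{2\Omega/M}-\theta_{\omega_0})/\rho,\qquad\xi_3=(1-\theta_{M\Omega/2})\rho.$$
Remove the factors $\beta^{\pm1}$ and $e^{\pm i\omega}$ by (A1), and apply (A2) and (9) to what remains. This gives $\|\xi_2\|_{\mathcal A},\|\xi_3\|_{\mathcal A}\le CM^{-r}$, with $C$ independent of $M$. Fix $M$ so that both norms are at most $1/2$. Then
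$$\chi_2u=\chi_2\beta\,\frac\rho{\bar\rho}\,\frac{1+\xi_2}{1+\bar\xi_2},\qquad\chi_3u=\chi_3\beta\,\frac{1+\xi_3}{1+\bar\xi_3}$$
are bounded in $\mathcal A$, by Neumann series.

*The remaining piece.* On the support of $\chi$, we have $|\rho|<1$ for $|\omega|>\Omega$ and $|\rho|>1$ for $|\omega|<\Omega$. In these two cases, respectively,
$$\frac{1+\rho}{1+\bar\rho}=\rho+(1-|\rho|^2)\sum_{m\le0}(-\bar\rho)^{-m},\qquad\frac{1+\rho}{1+\bar\rho}=\frac1{\bar\rho}+(|\rho|^2-1)\sum_{m\ge2}(-\bar\rho)^{-m}.$$
Write $\rho=e^{-i\omega}\rho_0$. Then $\chi u=\sum_{m\in\mathbb Z}f_me^{-im\omega}$, where
$$f_m=\begin{cases}\chi\beta\,(1-|\rho_0|^2)_+\,(-\bar\rho_0)^{-m},&m\le0,\\ \chi\beta\rho_0\min(1,|\rho_0|^{-2}),&m=1,\\ \chi\beta\,(|\rho_0|^2-1)_+\,(-\bar\rho_0)^{-m},&m\ge2.\end{cases}$$

By Lemma 4.3, the logarithmic derivatives of $\beta$ and $\rho_0$ are $O(1/\Omega)$ for $\Omega/M\le|\omega|\le2M\Omega$. Hence $f_1$ is the product of $1-\chi_4$ and a bounded function with Lipschitz constant $O(1/\Omega)$ and support of length $O(\Omega)$. By (A2), $\|f_1\|_{\mathcal A}\le C$.

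For $m\ne1$, let $k=|m|+1$ and $\delta=\big||\omega|/\Omega-1\big|$. On the support of $\chi$ we have $1/\Omega\le\delta\le2M$ and $|\chi'|\le C/(\Omega\delta)$. By (9), we also have $\big|\log|\rho_0|\big|\asymp\delta$ there. It follows that
$$|f_m|\le C\delta e^{-ck\delta},\qquad|f_m'|\le C\Omega^{-1}(1+k\delta)e^{-ck\delta}.$$
Integrating over $\delta\ge1/\Omega$, with a smaller $c$, gives
$$\|f_m\|_2\le C\Omega^{1/2}k^{-3/2}e^{-ck/\Omega},\qquad\|f_m'\|_2\le C(\Omega k)^{-1/2}e^{-ck/\Omega}.$$
Therefore
$$\|f_m\|_{\mathcal A}\le Ck^{-1}e^{-ck/\Omega},\qquad\sum_{m\ne1}\|f_m'\|_2\le C. \tag{14}$$
In particular, $u\in\mathcal A$.

*Conclusion.* By (A2) and (14), the measures of the terms $f_me^{-im\omega}$, $m\neq 1$, are supported on the disjoint intervals $(m-\frac12,m+\frac12)$, up to errors whose total variations sum to $O(1)$. The terms $m=0$ and $m=1$ are bounded in $\mathcal A$. Thus
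$$\Big\|P_+u-\sum_{m\ge2}f_me^{-im\omega}\Big\|_{\mathcal A}\le C,\qquad\|P_+u\|_{\mathcal A}=\sum_{m\ge2}\|f_m\|_{\mathcal A}+O(1).$$
The series vanishes unless $|\rho|>1$. There its modulus is at most
$$(|\rho|^2-1)\sum_{m\ge2}|\rho|^{-m}=1+1/|\rho|\le2.$$
This proves the first claim in (13).

The upper bound in the second claim follows from (14). For the lower bound, let $2\le m\le\Omega/2$. At $\omega=\Omega(1-1/m)$ we have $\chi=1$ and $\log|\rho_0|\asymp1/m$. So $\|f_m\|_{\mathcal A}\ge|f_m(\omega)|\ge c/m$, and we sum over $m$. ∎

### 4.4 The Optimal Rate in $L^1$

The logarithm in Theorem 4.4 can be avoided by other approximants.

**Theorem 4.5.** *For every stable delay system of relative degree $r$, the distance in $L^1$ from $g$ to the systems with at most $n$ states is of exact order $n^{-r}$.*

*Proof.* The lower bound is (1). For the upper bound, let $\varrho$ be as in Lemma 4.1. It vanishes to order $r-1$ at the origin. So we can write $g(t)=\varrho(t-1)-f(t)$ for $t>0$, where $f$ is supported in $[-1,1]$ and $f^{(r)}$ is a finite measure. The first term has $d$ states, and it remains to approximate $f$.

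Let $k_N$ be the Schwartz function with Fourier transform $\theta_N$, and let $b=r\log N$. Define
$$f_N(t)=e^{-bt}\sum_{m\in\mathbb Z}\big((e^{b\,\cdot}f)*k_N\big)(t-4m).$$
The sum is a real trigonometric polynomial of period $4$ with frequencies at most $2N$. Hence $f_N$ has $O(N)$ states.

Call a quantity *negligible* if it decays faster than every power of $N$. Since $\|e^{b\,\cdot}f\|_1\le CN^r$, restricting $k_N$ to $|x|\le N^{-1/2}$ changes $f_N$ negligibly in $L^1(0,\infty)$. After this change, $f_N$ becomes
$$\sum_me^{-4bm}(f*\kappa)(t-4m),\qquad\kappa(x)=e^{-bx}k_N(x)\mathbf 1_{|x|\le N^{-1/2}}.$$
The terms with $m<0$ vanish for $t>0$. Those with $m>0$ have total norm $O(N^{-4r})$.

The kernel $k_N$ has integral one, and all its higher moments vanish. Expanding $e^{-bx}$ to any fixed order shows that each fixed moment of $\kappa$ agrees with that of $k_N$ up to a negligible error. Also $\int|x|^r|\kappa|\le CN^{-r}$. We integrate the Taylor estimate
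$$\Big\|f(\cdot-x)-\sum_{j<r}\frac{(-x)^j}{j!}f^{(j)}\Big\|_1\le C|x|^r$$
against $\kappa$ and obtain $\|f*\kappa-f\|_1\le CN^{-r}$. Taking $N$ to be a small multiple of $n$ completes the proof. ∎

## 5 Related Work

The bound $2\sum_{j\ge n}\sigma_j$ for balanced truncation is due to Enns (1984) and Glover (1984). Glover et al. (1988) extended it, together with its Hankel-norm counterpart, to nuclear systems. Guiver and Opmeer (2014) removed their additional hypotheses for balanced truncation, and the convergence in $W^{1,1}$ used in Lemma 3.1 follows their approach. For delay systems these results give $O(n^{1-r})$ when $r\ge2$, and nothing when $r=1$. Theorems 4.2 and 4.4 thus gain essentially a factor $n$ over the tail-sum bounds even in the nuclear case.

Glover et al. (1991) showed that the rate $n^{-r}$ is attainable in $H^\infty$ by approximants designed for delays. Partington's question concerns the two general methods, and we are not aware of a previous solution. Our account of his problem and of the control literature is from memory.

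The scheme of Section 3.3 comes from Lacroce et al. (2021), who rely on the continuity theorem of Chui and Li (1994). They fix the number of states and work in the spectral norm, whereas here the number of states grows and the norms are stronger. The matrix $\mathbf Y_k$ and the residue condition (5) are modelled on Jost matrices in inverse scattering, with the coupling constant $\tau$ as the variable. Related generating functions appear in the inverse spectral theory of Hankel operators (Gérard and Grellier, 2017). The damped trigonometric polynomials of Theorem 4.5 are familiar from concentrated matrix-exponential distributions (Horváth et al., 2020; Battagliola and Peralta, 2026).

## 6 Conclusion

We proved that balanced truncations and optimal Hankel-norm approximants converge in $H^\infty$ for every stable delay system, and we determined the optimal rate in $L^1$. For general scalar systems with $K<\infty$, balanced truncation at a suitable gap is optimal up to a squared logarithm, whether or not the Hankel operator is nuclear.

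We do not know whether the factor $\log^2n$ in Theorem 4.2 can be removed, and we have not proved that balanced truncations converge in $L^1$ when $r=1$. Systems with several inputs and outputs need a further idea, since Lemma 3.2 uses the identity $\|\mathbf M^{-1}\|=\|\mathbf M\|$ for $2\times2$ matrices of determinant one.

## References

- V. M. Adamyan, D. Z. Arov and M. G. Krein (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik* 15.
- M. L. Battagliola and O. Peralta (2026). Optimization-free concentrated matrix-exponentials. arXiv:2604.26304.
- C. K. Chui and X. Li (1994). Continuity of best Hankel approximation and convergence of near-best approximants. *SIAM J. Control Optim.* 32.
- D. F. Enns (1984). Model reduction with balanced realizations: an error bound and a frequency weighted generalization. *Proc. 23rd IEEE CDC*.
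- C. Foias, A. Tannenbaum and G. Zames (1986). Weighted sensitivity minimization for delay systems. *IEEE Trans. Automat. Control* 31.
- P. Gérard and S. Grellier (2017). The cubic Szegő equation and Hankel operators. *Astérisque* 389.
- K. Glover (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39.
- K. Glover, R. F. Curtain and J. R. Partington (1988). Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.* 26.
- K. Glover, J. Lam and J. R. Partington (1990, 1991). Rational approximation of a class of infinite-dimensional systems, I and II. *Math. Control Signals Systems* 3 and 4.
- C. Guiver and M. R. Opmeer (2014). Model reduction by balanced truncation for systems with nuclear Hankel operators. *SIAM J. Control Optim.* 52.
- G. Horváth, I. Horváth and M. Telek (2020). High order concentrated matrix-exponential distributions. *Stochastic Models* 36.
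- C. Lacroce, P. Panangaden and G. Rabusseau (2021). Extracting weighted automata for approximate minimization in language modelling. *Proc. ICGI*, PMLR 153.
- R. Ober (1987). Balanced realizations: canonical form, parametrization, model reduction. *Int. J. Control* 46.
- J. R. Partington (2004). Model reduction of delay systems. In V. D. Blondel and A. Megretski (eds.), *Unsolved Problems in Mathematical Systems and Control Theory*. Princeton University Press.
- V. V. Peller (2003). *Hankel Operators and Their Applications*. Springer.
- L. Pernebo and L. M. Silverman (1982). Model reduction via balanced state space representations. *IEEE Trans. Automat. Control* 27.
- K. Zhou and P. P. Khargonekar (1987). On the weighted sensitivity minimization problem for delay systems. *Systems Control Lett.* 8.

## Appendix A. Example

We show that the clustering term in (6) is necessary. Let $g_0=\sqrt2\sum_{j<2n}\ell_j$, so that
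$$G_0(s)=1-\Big(\frac{s-1}{s+1}\Big)^{2n}.$$
Its Hankel matrix is the anti-identity of size $2n$, whose eigenvalues $\pm1$ both have multiplicity $n$. We have $\|g_0\|_2=2\sqrt n$. By Plancherel's theorem, $\|\sqrt t\,g_0\|_1\le C\|(1+t^2)g_0\|_2\le Cn^2$.

Let $g=g_0+\varepsilon\sum_{j=1}^{2n}e^{-jt}$. The added Hankel operator is positive semidefinite. It is positive definite on $\mathcal L_{2n}$, because the transform of a nonzero element of $\mathcal L_{2n}$ has fewer than $2n$ zeros. For small $\varepsilon>0$, the first $n$ eigenvalues therefore exceed $1$, while $1/2<\sigma_n<1$.

A balanced truncation of a stable rational system at a gap has a stable state matrix (Pernebo and Silverman, 1982). So $\mathbf A_n$ is invertible. With $\boldsymbol\Lambda=\operatorname{diag}(\lambda_j)_{j<n}$, we have $\mathbf b_n=\boldsymbol\Lambda\mathbf c_n$ and $\mathbf A_n\boldsymbol\Lambda=\boldsymbol\Lambda\mathbf A_n^\top$, as in Section 3.4. By (2),
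$$G_n^B(0)=\operatorname{tr}\big(\mathbf A_n^{-1}\boldsymbol\Lambda(\mathbf A_n+\mathbf A_n^\top)\big)=2\operatorname{tr}\boldsymbol\Lambda>2n.$$
On the other hand, $G(0)\to0$ as $\varepsilon\to0$. The error is thus at least $2n-1$ for small $\varepsilon$, whereas the logarithmic term in (6) with $\gamma=1$ is $O(\log 2n)$.

## Appendix B. Proofs

### The Test Function

*Proof of Lemma 3.3.* Let $S:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,-\frac14]$ and to one on $[0,\infty)$. Define
$$\eta_0(\tau)=S\left(\frac{\operatorname{Re}\tau-1}{\sqrt{\gamma^2+|\tau-1|^2}}\right),\qquad\eta=1-(1-\eta_0)\big(1-S(|\tau|-3)\big),\qquad\varphi=\eta h.$$
If $|\tau|\le\frac14$, the argument of $S$ in $\eta_0$ is below $-\frac14$. The same is true for real $\tau\in[0,1/(1+\gamma)]$, because then $1-\tau\ge\gamma/2$. So $\eta=0$ on both sets. Also $\eta=1$ on $[1,\infty)$ and for $|\tau|\ge3$.

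Since $h$ is harmonic, $\Delta\varphi$ is supported in $\frac14\le|\tau|\le3$. On that set $h$ and its gradient are bounded. The derivatives of $\eta$ of order $k=1,2$ are at most $C(\gamma^2+|\tau-1|^2)^{-k/2}$, which gives the bound on $\Delta\varphi$. ∎

### The Algebra $\mathcal A$

The invariances in (A1) are immediate. For nonreal $z$, the function $(\omega-z)/(\omega-\bar z)$ is the transform of a unit point mass plus a one-sided exponential of $L^1$ norm two. Factoring $Q$ gives the second statement of (A1).

For (A2), let $k$ be the inverse transform of $f$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int_{|t|<L}|k|\le C\sqrt L\,\|f\|_2,\qquad\int_{|t|\ge L}|k|\le C\|f'\|_2/\sqrt L.$$
We optimize over $L$ for the first statement and take $L=\frac12$ for the second.

For (A3), take a smaller disc that contains the support of $\chi$ and has no zero of $f$ on its boundary. By Hurwitz's theorem, for large $i$ we can write $f_i=Q_ih_i$ on this disc, where $Q_i$ is monic of fixed degree and $h_i$ converges uniformly to a function without zeros. Apply (A1) to $Q_i/\bar Q_i$ and (A2) to $\chi h_i/\bar h_i$.
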